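# Hidden Memories, Energy Funnels, and Blind Learning in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hopfield networks trained only on corrupted patterns have been observed to acquire the clean originals as attractors. We prove a general theorem of this kind. Suppose that an arbitrary unknown distribution on $n$-bit patterns is recalled by some network with polynomially bounded weights, either in one synchronous pass or by descent in an energy funnel. The funnel inequality differs by a factor of two from one that is necessary for large basins of attraction. We give an online rule, local apart from one scalar signal, that achieves exact recall at the same noise level from polynomially many unlabeled noisy samples. With a validation step, the noise level of the data need not be known. In this way, networks learn linearly many hidden clusters, codes with $2^{\Omega(n)}$ words, and the hypergraph codes of Hillar, Chan, Taubman, and Rolnick, at every noise level below $1/2$. In contrast, minimum energy flow loses one-pass recall of hypergraph codes at 1% training noise. Finally, if learning parity with noise is hard, then robust storage alone does not imply learnability.

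**Keywords:** Hopfield networks; clustering; error-correcting codes; basins of attraction; perceptron convergence; self-supervised learning

## 1. Introduction

A Hopfield network [1] is a symmetric circuit of McCulloch–Pitts neurons [2] whose dynamics descend an energy function. Its fixed points are the words of a code, and the dynamics are the decoder. Such codes can be very large while tolerating a constant rate of errors [3–5]. A brain or an experimenter, however, is never handed the codewords and must infer them from corrupted observations.

Hillar, Chan, Taubman, and Rolnick [5] identify this inference as a goal of learning in Hopfield networks. Building on [6], they trained networks by minimum energy flow (MEF) on noisy fingerprints and recovered the unseen originals bit for bit. They also estimated the entropy of a hidden source from the learned attractors. These findings are experimental, and their storage theorem assumes clean training data. We ask whether the existence of a network that denoises a source is enough for such a network to be learned from noisy samples alone. We call this *blind learning*.

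Existing theory treats more restricted settings. Murray et al. [7] resolved the critical learning conjecture of [5]; their guarantees use clean samples and concern fixed points rather than basins. Lucas and Krotov [8] learn parity-check codes from uncorrupted codewords using higher-order couplings. Learning from noisy examples has been analyzed for random archetypes with prescribed Hebbian or pseudo-inverse couplings [9–12]. Ising models can be estimated from corrupted samples, at a cost exponential in the total weight at a node [13].

Our main result is a convergence theorem for basins of attraction that needs no clean data (Theorems 1 and 2). The source may have exponentially many memories, with arbitrary correlations and probabilities. We assume only that a suitable network exists. To our knowledge, the guarantee for recurrent dynamics is new even when the training data are clean.

Section 2 describes applications and the origins of our method. Section 3 introduces funnels and the learning rule. Results are stated in Section 4 and proved in Section 5. Sections 6 and 7 discuss limitations and conclude.

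## 2. Applications

### 2.1. Unsupervised Clustering

After blind learning, the attractor reached from a new sample is, with high probability, exactly the pattern that generated it. Attractors are therefore correct cluster labels, and their entropy approximates that of the source, as proposed in [5]. For random centers we obtain $\Omega(n)$ clusters. This order is optimal, since at most $(2+o(1))n$ random patterns can be fixed points [14].

### 2.2. Error-Correcting Codes

Chaudhuri and Fiete [4] constructed Hopfield codes of positive rate from expander graphs. We show that a receiver can learn to decode a code of positive rate by listening to noisy transmissions, with no knowledge of the code or its graph. The same holds for the $2^{\Omega(n^{1-\epsilon})}$ hypergraph memories of [5].

### 2.3. Theory of Learning

Our argument follows Novikoff's proof of perceptron convergence [15]. Perceptrons have been trained with noisy cues and clean targets [16], with noisy labels [17], and on violations found by an inexact search [18]. One of our updates is a form of unlearning [19]. Adding noise to data in order to manufacture unbiased targets comes from image denoising [20–22], and our validation score is in the spirit of [23,24]. The funnel condition abstracts the barrier and descent arguments of [25–27].

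What we add is that each way recurrent recall can fail yields a linear inequality separating the learner from every suitable network, and that these inequalities can be estimated without seeing a memory.

## 3. Background

We write $\operatorname{dist}$ for Hamming distance and $a_+=\max(a,0)$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$.

### 3.1. Hopfield Networks

States lie in $\{\pm1\}^n$, which is equivalent to the $\{0,1\}$ convention of [5]. A network $w=(W,\theta)$ consists of a symmetric matrix with zero diagonal and a threshold vector. Its fields and energy are
$$h(y)=Wy-\theta,\qquad E_y=-\tfrac12y^\top Wy+\theta^\top y .$$
Updating node $i$ sets it to $1$ if $h_i(y)>0$ and to $-1$ otherwise. The *asynchronous dynamics* update nodes cyclically, in any fixed order, until a fixed point is reached. They never increase energy. A *synchronous pass* updates all nodes at once, and we write $y^+$ for its result.

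We use the inner product $\langle w,w'\rangle=\sum_{i<j}W_{ij}W'_{ij}+\sum_i\theta_i\theta_i'$ and its norm. Let $\Phi(y)$ be the network with weights $y_iy_j$ and thresholds $-y_i$. For $a\in\mathbb R^n$, let $\Psi(a,y)$ have weights $a_iy_j+a_jy_i$ and thresholds $-a_i$. Then
$$\langle w,\Phi(y)\rangle=-E_y,\qquad \langle w,\Psi(a,y)\rangle=\langle a,h(y)\rangle. \tag{1}$$

A *source* is any distribution $\mu$ on states. The *$p$-corruption* of a state flips each bit independently with probability $p$. The learner receives independent $p$-corruptions of independent hidden memories $\xi\sim\mu$.

### 3.2. Funnels and Teachers

Let $\xi^S$ be $\xi$ with the bits in $S$ flipped, and put
$$M(S)=\sum_{i\in S}\xi_ih_i(\xi),\qquad Q(S)=\sum_{i,j\in S}\xi_iW_{ij}\xi_j .$$
Expanding gives
$$E_{\xi^S}-E_\xi=2\big(M(S)-Q(S)\big),\qquad \sum_{i\in S}\xi_ih_i(\xi^S)=M(S)-2Q(S). \tag{2}$$
If every state in a ball about $\xi$ flows to $\xi$, then necessarily $M(S)\ge Q(S)$ throughout the ball. Our hypothesis doubles $Q$ in this inequality and makes it strict. Fix constants $0<\delta<\rho<1$.

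**Definition 1** (Funnel). *A network has a funnel at $\xi$ if*
$$M(S)-2Q(S)\ge1\qquad\text{whenever }0<|S|\le\rho n. \tag{3}$$
*The rim consists of the states whose distance from $\xi$ lies in $[(\rho-\delta)n,\rho n]$. A state is low if its distance from $\xi$ is less than $(\rho-\delta)n$ and its energy is at least $1$ below that of every state on the rim.*

By (2), condition (3) says that correcting a randomly chosen error lowers the energy on average. Individual errors may be stable, and correct bits may be unstable. The constant $1$ only fixes the scale.

To measure the quality of a synchronous pass, define the *defect*
$$\Lambda(\xi,y)=\sum_i\big(1-\xi_ih_i(y)\big)_+ .$$
Table 1 lists three types of recall $F_w$, each with a condition that guarantees its success.

**Table 1.** Types of recall.

| Type | Recall map $F_w$ | The pair $(\xi,y)$ is *good* if |
|---|---|---|
| I | Asynchronous dynamics | there is a funnel at $\xi$, and $y$ is low |
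| II | One synchronous pass | $\Lambda(\xi,y)=0$ |
| III | One synchronous pass, then asynchronous dynamics | there is a funnel at $\xi$, $\Lambda(\xi,y)\le\delta n$, and all states within $3\delta n$ of $\xi$ are low |

Indeed, a run from a low state cannot cross the rim, and (3) excludes every fixed point inside it other than $\xi$. Also, $\operatorname{dist}(y^+,\xi)\le\Lambda(\xi,y)$.

**Definition 2** (Teacher). *A network $w^*$ is a teacher of a given type for $\mu$, at level $q$ with slack $\eta$, if $\xi\sim\mu$ and its $q$-corruption $y$ form a good pair for $w^*$ with probability at least $1-\eta$.*

The learner has no access to the teacher. For integer networks, type II asks only that one-pass recall succeed: if $y^+=\xi$ under $(W,\theta)$, then $(2W,2\theta+\mathbf 1)$ has zero defect.

### 3.3. Recorruption

Let $0\le p<q<1/2$, and set
$$r=1-2p,\qquad t=\sqrt{\frac{1-2q}{1-2p}},\qquad Z=\left\lceil\frac1{(q-p)\sqrt{1-2q}}\right\rceil .$$
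Given a sample $x$, let $x'$ be a $\frac{1-t}2$-corruption of $x$, and let $y$ be a $\frac{1-t}2$-corruption of $x'$. The *cue* $y$ is then a $q$-corruption of the hidden memory. Define
$$\zeta_s(a,b)=\frac{(1-s^2t^2)\,a-t(1-s^2)\,b}{s(1-t^2)} .$$
The *target* $z$ has entries $\zeta_r(x_i,x_i')$, and the *monitor* $g$ has entries $\zeta_{rt}(x_i',y_i)$. Each entry is rounded independently at random to an adjacent integer, preserving its mean.

**Lemma 1.** *The vectors $z$ and $g$ have integer entries in $[-Z,Z]$. Given $(\xi,y)$, the $g_i$ are independent with means $\xi_i$. Moreover, $\mathbb E[z\mid\xi,y,g]=\xi$.*

Corrupting twice allows $g$ to decide which update is made without biasing $z$.

### 3.4. The Funnel Rule

The monitor estimates the distance from a state $u$ to the hidden memory by
$$\hat d(u)=\tfrac12\big(n-\langle g,u\rangle\big).$$

**Definition 3** (Funnel rule). *Start from $w_0=0$. For each sample, form $(y,z,g)$ and make one update to the current network as follows.*

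1. *(Bad pass; types II and III only.) Compute $y^+$. In type II, or if $\hat d(y^+)>2\delta n$, add $\Psi(z-y^+,y)$ and end the round.*
2. *(Escape.) Run the asynchronous dynamics from $u=y$ in type I, or from $u=y^+$ in type III. If the run visits a state $u^*$ with $\hat d(u^*)>(\rho-\delta/2)n$, stop at the first such state and add $\Phi(u)-\Phi(u^*)$.*
3. *(Rest.) Otherwise, the run ends at a fixed point $u^*$. Add $\Psi(z-u^*,u^*)$.*

*After $m$ samples, output a uniformly random member $\hat w$ of $w_0,\dots,w_{m-1}$.*

The change in a weight depends only on quantities at its two endpoints and on which step applies. That choice is controlled by the single scalar $\hat d$. There is no learning rate, and no derivative is propagated through the dynamics.

## 4. Results

### 4.1. Blind Learning

**Theorem 1.** *Let $0\le p<q<1/2$ and $\delta n\ge4$. Suppose that $\mu$ has a teacher $w^*$ of type I, II, or III at level $q$ with slack $\eta$. Run the funnel rule of that type on $m$ samples corrupted at level $p$. For a fresh $\xi\sim\mu$ and its $q$-corruption $y$,*
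$$\Pr\big[F_{\hat w}(y)\ne\xi\big]\le\frac{4Zn\|w^*\|}{\sqrt m}+\big(1+4n\|w^*\|\big)\Big(\eta+36Zmn^2e^{-\delta^2n/(8Z^2)}\Big). \tag{4}$$
*The probability includes the randomness of training.*

The next result removes knowledge of $p$ and gives robust storage at all noise levels up to that of the teacher.

**Theorem 2.** *Fix a type and constants $\rho,\delta,C,c>0$ and $0\le p_0<\alpha<1/2$. Suppose that each source $\mu_n$ has a network of norm at most $n^C$ that is a teacher of this type at every level $q\le\alpha$, with slack $\eta_n=n^{-\omega(1)}$.*

*There is a polynomial-time algorithm, depending only on the type and constants, with the following property for large $n$. Given samples corrupted at an unknown level $p\le p_0$, it outputs a Hopfield network $w$. With probability at least $1-n^{-c}$, there is a set $X$ of fixed points of $w$ such that $\mu_n(X)\ge1-n^{-c}$ and, for every $\xi\in X$ and every $q\le\alpha$, the map $F_w$ recovers $\xi$ from its $q$-corruption with probability at least $1-n^{-c}$.*

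In particular, the attractor reached from a fresh sample differs from its hidden memory with probability at most $2n^{-c}$. For $c>1$, Fano's inequality shows that the entropy of this attractor is within $o(1)$ of the entropy of the source.

### 4.2. Clusters and Codes

We recall the source of [5]. Let $G$ be a uniformly random $d$-uniform hypergraph on $v$ vertices. The $n=\binom v{d+1}$ nodes are the $(d+1)$-sets $T$ of vertices. Set $\xi_T=1$ exactly when $T$ is *complete*, meaning that all of its $d+1$ faces belong to $G$. We call this the *hyperclique source*.

**Corollary 1.** *There are absolute constants $c_0,\alpha_0>0$ such that, for every $0<\alpha<1/2$, Theorem 2 applies to:*

*(A) the uniform source on $K\le c_0(1-2\alpha)^2n$ independent uniformly random patterns, with probability $1-o(1)$ over their choice;*

*(B) the uniform source on a suitable code with $2^{\Omega(n)}$ words, for infinitely many $n$;*

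*(C) the hyperclique source, for every fixed $d\ge1$.*

*In (A) and (B), the teacher has type III, and also type I when $\alpha\le\alpha_0$. In (C), it has type II.*

In (A), taking $c>1$ forces $X$ to contain all $K$ centers. In (C), $X$ has at least $(1-o(1))2^{\binom vd}$ elements. For comparison, the robustness index given in [5] for MEF on clean hypercliques is $1/(2^{d+1}(d+1)-4d)$.

### 4.3. Limits of Learning

In our coordinates, the energy flow of [5] is
$$EF(w)=\sum_i\mathbb E\,e^{-x_ih_i(x)}.$$
Minimizing it cannot replace the funnel rule in Theorem 2, even with unlimited data.

**Theorem 3.** *Fix $d\ge3$ and $0.01\le p<1/2$. Let $w$ minimize the energy flow of the $p$-corrupted hyperclique source. For a fresh sample $x$ and any node $T$, we have $\Pr[x_T^+=-1\mid\xi_T=1]\to1$ as $v\to\infty$.*

Some hypothesis beyond robust storage is also needed. In *learning parity with noise* (LPN) [28], one must find a secret $S\subseteq\{1,\dots,k\}$ from uniform vectors $a\in\{0,1\}^k$ labeled by $\sum_{j\in S}a_j\bmod2$. Each label is flipped independently with a fixed probability in $(0,1/2)$. It is conjectured that no polynomial-time algorithm does this.

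**Theorem 4.** *There is a family of sources with the following properties.*

*(A) Each source has a network with polynomially bounded integer parameters whose asynchronous dynamics recover every memory from its $q$-corruption in two sweeps, with probability $1-n^{-\omega(1)}$, for every fixed $q<1/2$.*

*(B) Fix $p,q\in(0,1/2)$. Under the LPN conjecture, no polynomial-time algorithm given $p$-corrupted samples can, for every source in the family, output with probability $2/3$ a circuit that decodes $q$-corruptions with error at most $q^2/10$.*

## 5. Proofs

### 5.1. Convergence Theorem

**Proof of Lemma 1.** Given $\xi_i$ and $x_i'$, the probability that $x_i=s$ is proportional to $(1+rs\xi_i)(1+tsx_i')$. Hence
$$\mathbb E[x_i\mid\xi,x']=\frac{r\xi_i+tx_i'}{1+rt\xi_ix_i'}=\frac{r(1-t^2)\xi_i+t(1-r^2)x_i'}{1-r^2t^2},$$
which gives $\mathbb E[z\mid\xi,x']=\xi$. Given $(\xi,x')$, the pair $(y,g)$ is independent of $z$. This proves the last assertion.

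The same calculation for the chain $\xi\to x'\to y$, with $rt$ in place of $r$, gives the means of the $g_i$. They are conditionally independent because all channels act on coordinates independently.

Finally, the numerators of $\zeta_r$ and $\zeta_{rt}$ have absolute value at most $2$. Their denominators are $2(q-p)$ and $2t(q-p)$, and $t\ge\sqrt{1-2q}$. □

**Lemma 2.** *Every update has integer entries of absolute value at most $4Z$, and norm at most $4Zn$. An asynchronous run of any of $w_0,\dots,w_m$ visits at most $18Zmn^2$ states.*

**Proof.** An update has at most $n^2$ entries, each bounded by $2(Z+1)\le4Z$. Thus all fields are integers and $|E_u|\le4Zmn^2$.

Consider the potential $E_u+\frac14\sum_iu_i$. A flip at a nonzero field lowers energy by at least $2$, and a flip at a zero field goes from $1$ to $-1$. Either way, the potential falls by at least $1/2$. There are therefore at most $16Zmn^2+n$ flips. □

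**Proof of Theorem 1.** Consider one round, with current network $w$ and update $U$. Let $\bar U$ be the same update with $z$ replaced by $\xi$. The step taken and the states involved are determined by $(w,y,g)$, and $U$ is affine in $z$. By Lemma 1,
$$\mathbb E[U\mid w,\xi,y,g]=\bar U,\qquad\text{and}\qquad\|\bar U\|\le4n. \tag{5}$$

*The learner.* We claim that always
$$\langle w,\bar U\rangle\le0. \tag{6}$$
In step 1, identity (1) gives
$$\langle w,\bar U\rangle=2\sum_{i:\,y_i^+\ne\xi_i}\xi_ih_i(y),$$
and each term is nonpositive because $y_i^+h_i(y)\ge0$. Step 3 is the same, since $u_i^*h_i(u^*)\ge0$ at a fixed point. In step 2, the inner product is $E_{u^*}-E_u\le0$.

By (5), (6), and Lemma 2, each round increases $\mathbb E\|w\|^2$ by at most $(4Zn)^2$. Therefore
$$\mathbb E\langle w^*,w_m\rangle\le4Zn\|w^*\|\sqrt m. \tag{7}$$

*The monitor.* Call the round *regular* if $(\xi,y)$ is good for $w^*$ and, in types I and III,
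$$|\hat d(u')-\operatorname{dist}(u',\xi)|\le\delta n/4 \tag{8}$$
for every state $u'$ of the uninterrupted asynchronous run from $y$ or $y^+$, respectively. This run depends only on $(w,y)$. Conditionally on $(w,\xi,y)$, Lemma 1 and Hoeffding's inequality show that (8) fails at a given state with probability at most $2e^{-\delta^2n/(8Z^2)}$. By Lemma 2, the round is irregular with probability at most
$$\eta'=\eta+36Zmn^2e^{-\delta^2n/(8Z^2)}.$$

*The teacher.* We claim that in a regular round,
$$\langle w^*,\bar U\rangle\ge\mathbf 1[F_w(y)\ne\xi]. \tag{9}$$
Below, the fields $h^*$, energies $E^*$, defect, and low states are those of the teacher.

In step 1,
$$\langle w^*,\bar U\rangle=2\sum_{i:\,y_i^+\ne\xi_i}\xi_ih_i^*(y)\ge2\big(\operatorname{dist}(y^+,\xi)-\Lambda(\xi,y)\big).$$
In type II this gives (9), since the defect is zero. In type III, (8) shows that the distance exceeds $7\delta n/4$. The defect is at most $\delta n$, so (9) holds again.

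If step 2 is reached, the starting state $u$ is low. This is assumed in type I. In type III it follows from $\operatorname{dist}(y^+,\xi)\le9\delta n/4$. By (8), the run is not stopped at $u$.

Suppose that it is stopped later, at $u^*$. Then $\operatorname{dist}(u^*,\xi)>(\rho-\delta)n$. The preceding state has distance at most $(\rho-\delta/4)n\le\rho n-1$. Thus $u^*$ lies on the rim, and
$$\langle w^*,\bar U\rangle=E^*_{u^*}-E^*_u\ge1 .$$

Otherwise step 3 applies, and $F_w(y)=u^*=\xi^S$ with $|S|\le\rho n$. If $S$ is empty, both sides of (9) vanish. If not, (1)–(3) give $\langle w^*,\bar U\rangle\ge2$. This proves (9).

In an irregular round, $\langle w^*,\bar U\rangle\ge-4n\|w^*\|$. Summing over all rounds gives
$$\mathbb E\langle w^*,w_m\rangle\ge\sum_{\ell<m}\Pr[F_{w_\ell}(y)\ne\xi]-m\big(1+4n\|w^*\|\big)\eta'.$$
Comparing with (7) and dividing by $m$ proves (4). □

This proof uses only that rounds are independent and identically distributed, that pairs are good with probability at least $1-\eta$, and that the conclusions of Lemma 1 hold.

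### 5.2. Unknown Noise

We first show that decoders can be compared without knowing $p$. Let $x$ be a sample, and let $y,\tilde y$ be independent $\frac{1-\tau}2$-corruptions of $x$, where $0<\tau<1$. For any map $F$ on states, set
$$\operatorname{Err}(F)=\mathbb E\operatorname{dist}(F(y),\xi),$$
$$\operatorname{Score}(F)=\mathbb E\operatorname{dist}(F(y),x)+\frac{\mathbb E\operatorname{dist}(F(y),F(\tilde y))}{1-\tau^2}.$$

**Lemma 3.** *For every source and every $F$,*
$$(1-2p)\operatorname{Err}(F)\le\operatorname{Score}(F)-pn\le\Big(1+\frac2{1-\tau^2}\Big)\operatorname{Err}(F).$$

**Proof.** The upper bound follows from the triangle inequality through $\xi$.

For the lower bound, condition on $\xi$ and let $f=F_i$. Write $\bar f$ for the mean of $f(y)$, and put $V=1-\bar f^2$. Since $f$ takes values $\pm1$, both its variance and $\mathbb E|f(y)-\bar f|$ equal $V$. Hence $\mathbb E[f(y)x_i]\le r\xi_i\bar f+V$, which is equivalent to
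$$\Pr[f(y)\ne x_i]\ge p+r\Pr[f(y)\ne\xi_i]-V/2. \tag{10}$$

The pairs $(y_j,\tilde y_j)$ are independent, and each has correlation
$$\frac{\tau^2(1-r^2)}{1-r^2\tau^2}\in[0,\tau^2].$$
Expanding $f$ in the orthonormal basis of products of standardized coordinates gives $\operatorname{Cov}(f(y),f(\tilde y))\le\tau^2V$. Thus
$$\Pr[f(y)\ne f(\tilde y)]\ge(1-\tau^2)V/2.$$
Divide by $1-\tau^2$, add to (10), sum over $i$, and average over $\xi$. □

**Proof of Theorem 2.** Let $\epsilon$ be an inverse polynomial, to be chosen last. Fix $t$ by $t^2=(1-2\alpha)/(1-2p_0)$. For every data level $p\le p_0$, recorruption with this $t$ produces a cue level $q\le\alpha$, with $Z$ bounded by a constant. A polynomial $m$ therefore makes (4) at most $\epsilon$ for all such $p$ and large $n$.

*Candidates.* Run the rule once for each guess $\tilde p$ in a grid on $[0,p_0]$ of spacing at most $\epsilon/(mn)$. For the nearest guess, the $m$ samples are within total variation distance $\epsilon$ of samples at level $\tilde p$. The test cue distributions are also within $\epsilon$. This candidate thus has expected failure probability at most $3\epsilon$ on recorrupted data. By Markov's inequality, it has $\operatorname{Err}\le n\sqrt\epsilon$, for $\tau=t^2$, with probability at least $1-3\sqrt\epsilon$.

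*Selection.* Use polynomially many fresh samples to estimate all scores to within $\sqrt\epsilon$, with probability at least $1-\epsilon$. Select the smallest. By Lemma 3, the selected map has $\operatorname{Err}=O(n\sqrt\epsilon)$, except with probability $O(\sqrt\epsilon)$. Applied to $m'$ further recorrupted samples, it returns all their hidden memories, except with probability $O(m'n\sqrt\epsilon)$.

*All noise levels.* Suppose that we have $m'$ independent clean memories. Run the rule again with $z=g=\xi$, drawing the cue level uniformly from $[0,\alpha]$ in each round. The proof of Theorem 1 applies with $Z=1$. Choose a polynomial $m'$ that makes the expected failure probability at most $n^{-4c-1}/8$.

Let $f(\xi,q)$ be the probability that the resulting network fails on a $q$-corruption of $\xi$. Let $X$ consist of those $\xi$ with $f(\xi,q)\le n^{-c}$ for all $q\le\alpha$. Coupling the bit flips shows that $f$ is $n$-Lipschitz in $q$. So, for $\xi\notin X$, its average over $q$ is at least $n^{-2c-1}/4$. It follows that
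$$\mathbb E[1-\mu_n(X)]\le n^{-2c}/2.$$
Thus $\mu_n(X)\ge1-n^{-c}$ with probability at least $1-n^{-c}/2$. Since $f(\xi,0)\in\{0,1\}$, each $\xi\in X$ satisfies $F_w(\xi)=\xi$ and is a fixed point.

Finally, supply this last run with the cleaned samples, and choose $\epsilon$ so that the probability $O(m'n\sqrt\epsilon)$ is below $n^{-c}/2$. Lemma 2 bounds the time of every recall by a polynomial. □

### 5.3. Teachers for Clusters and Codes

**Lemma 4.** *Fix $L\ge1$ and $0<\rho<1$, and put $\delta=\rho/(10L)$. Let $J$ be symmetric with zero diagonal and $\|J\|_{\rm op}\le L$. Suppose that $1\le\xi_i(J\xi)_i\le L$ for all $i$ and all $\xi$ in the support of $\mu$, and that*
$$|a^\top Ja|\le\|a\|_1/4\qquad\text{for all }a\in\{0,\pm1\}^n\text{ with }\|a\|_1\le\rho n. \tag{11}$$
*Let $w^*=(4J/(1-2\alpha),0)$. For large $n$, at all levels $q\le\alpha$ and with slack $e^{-\Omega(n)}$, this network is a teacher of type I if $\alpha\le2\delta$, and of type III if $\|J\|_F^2\le\delta(1-2\alpha)^2n/4$. Its norm is $O(\sqrt n)$.*

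**Proof.** For the network $(J,0)$ and $|S|\le\rho n$, equations (2) and (11) give
$$M(S)-2Q(S)\ge\tfrac12|S|,\qquad \tfrac32|S|\le E_{\xi^S}-E_\xi\le\tfrac52L|S|.$$
Relative to $\xi$, the rim has energy at least $1.35\rho n$, while states within $3\delta n$ have energy at most $0.75\rho n$. After scaling, there is a funnel and these states are low. Hoeffding's inequality now gives the type I claim.

For type III, write $y=(1-2q)\xi+\nu$, where $\nu$ has independent centered entries of variance at most $1$. Put $s_i=4|(J\nu)_i|/(1-2\alpha)$. Then $\xi_ih_i^*(y)\ge4-s_i$. Since $(s-3)_+\le s^2/12$,
$$\Lambda(\xi,y)\le2\|J\nu\|_2^2/(1-2\alpha)^2.$$
A convex $L$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/(8L^2)}$ [29] (Theorem 6.10). Apply this to $\|J\nu\|_2$ as a function of $y$. Its mean is at most $\|J\|_F\le(1-2\alpha)\sqrt{\delta n}/2$. Hence it is at most $(1-2\alpha)\sqrt{\delta n/2}$ with probability $1-e^{-\Omega(n)}$, and then $\Lambda\le\delta n$. □

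**Proof of Corollary 1(A).** We use the projection rule [30]. Let $\Xi$ be the $n\times K$ matrix of patterns, and let $P$ project onto its column span.

For an $s\times K$ matrix $A$ of independent uniform signs, with probability at least $1-2e^{-\lambda^2}$, every unit vector $a$ satisfies
$$\big|\|Aa\|_2-\sqrt s\big|\le C_1(\sqrt K+\lambda),$$
where $C_1$ is absolute [31] (Theorem 4.6.1). Apply this to $\Xi$ with $\lambda=n^{1/4}$. Apply it also to each of the at most $(e/\rho)^{\rho n}$ submatrices on $\lfloor\rho n\rfloor$ rows, with $\lambda^2=2\rho n\ln(e/\rho)$.

For small enough constants $\rho$ and $c_0$, with probability $1-o(1)$, we obtain $\Xi^\top\Xi\succeq(n/4)I$, and all these submatrices have squared norm at most $n/32$. For $a$ as in (11), it follows that
$$0\le a^\top Pa\le4\|\Xi^\top a\|_2^2/n\le\|a\|_1/8 .$$
In particular, $0\le P_{ii}\le1/8$. So $J=2(P-\operatorname{diag}P)$ satisfies (11), and
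$$\xi_i(J\xi)_i=2(1-P_{ii})\in[1,2],\qquad\|J\|_{\rm op}\le2,\qquad\|J\|_F^2\le4K.$$
Lemma 4 applies once $c_0\le\delta/16$. □

**Proof of Corollary 1(B).** Let $D$ be a large constant, and let $k\to\infty$. Consider bipartite graphs with $Dk$ left vertices of degree $D^4$ and $k$ right vertices of degree $L=D^5$. Put $N=(D+1)k$.

*A sparse graph.* In the configuration model, a given set of $s\le k$ vertices spans at least $2s$ edges with probability at most $\binom{Ls}{2s}(s/k)^{2s}$. Summing over sets of size $s$ gives at most $(C_Ds/N)^s$, for a constant $C_D$. For a small constant $\rho_0$, the sum over $s\le\rho_0N$ is $o(1)$. Since the degrees are bounded, the graph is simple with probability bounded away from zero. Fix a simple graph in which every set $S$ of at most $\rho_0N$ vertices spans $e(S)\le2|S|$ edges. Using the degree bound for larger sets, every $S$ satisfies
$$2e(S)\le4|S|+L|S|^2/(\rho_0N). \tag{12}$$

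*Many stable states.* Give the edges independent uniform signs. Call a vertex *satisfied* if its incident signs sum to at least $20$. Left vertices are satisfied independently, each with probability $\frac12(1-O(D^{-2}))$. All are therefore satisfied with probability $2^{-Dk-O(k/D)}$.

Condition on this event. The $D^5$ signs at a right vertex are independent, since their left endpoints differ, and each has mean $\Omega(D^{-2})$. By Hoeffding's inequality, that vertex is unsatisfied with probability at most $\epsilon/2$, where $\epsilon=e^{-\Omega(D)}$. So at least half of these signings have at most $\epsilon k$ unsatisfied vertices.

Making every edge at those vertices positive satisfies all vertices. Each resulting signing has at most $2^{\epsilon kL}\sum_{j\le\epsilon k}\binom kj$ preimages, which is at most $2^{k/4}$ for large $D$. Thus a fraction at least $2^{-Dk-k/2}$ of all signings satisfy every vertex.

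If $A$ is a uniformly signed adjacency matrix, then so is $(\xi_iA_{ij}\xi_j)$ for each fixed $\xi$. By averaging, some $A$ has at least $2^{N-Dk-k/2}=2^{k/2}$ states with $\xi_i(A\xi)_i\ge20$ for all $i$.

*The code.* Repeat each coordinate of these states $b$ times, so that $n=bN$. Let $J=A\otimes\mathbf 1_{b\times b}/(20b)$. The margins $\xi_i(J\xi)_i$ lie in $[1,L]$, and we have $\|J\|_{\rm op}\le L$ and $\|J\|_F^2\le Ln/b$.

To check (11), take $\rho=\rho_0/(2L)$. Given $a$, form a random set $S$ by including each vertex independently, with probability equal to the fraction of its copies on which $a$ is nonzero. Then $\sigma=\mathbb E|S|=\|a\|_1/b\le\rho N$ and $\mathbb E|S|^2\le\sigma^2+\sigma$. For large $N$, (12) gives
$$|a^\top Ja|\le\frac b{20}\,\mathbb E[2e(S)]\le\frac b{20}\cdot5\sigma=\frac{\|a\|_1}4 .$$
Neither $L$ nor $\rho$ depends on $b$. Lemma 4 therefore applies for a sufficiently large constant $b=b(\alpha)$. □

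**Proof of Corollary 1(C).** Write $T\sim T'$ if $T$ and $T'$ share exactly $d$ vertices. Let $k_T$ be the number of faces of $T$ in $G$. For a $d$-set $e$, let $N_e$ count the vertices $j\notin e$ for which the other $d$ faces of $e\cup\{j\}$ lie in $G$. This variable is binomial with parameters $v-d$ and $2^{-d}$.

Call $G$ *typical* if every $N_e$ is within $v^{2/3}$ of $2^{-d}v$. This has probability $1-n^{-\omega(1)}$. In a typical $G$, each hyperedge lies in $(2^{-d}+o(1))v$ complete sets, so $\xi$ determines $G$. Uniformly in $T$,
$$\frac1{v-d-1}\sum_{T'\sim T}\xi_{T'}=2^{1-d}k_T-(d+1)+o(1). \tag{13}$$
With probability $1-n^{-\omega(1)}$, the hypergraph also has density $\frac12+o(1)$. Counting incidences between hyperedges and complete sets then shows that the average entry of $\xi$ is $2^{-d}-1+o(1)$.

Take zero thresholds and, for $T\ne T'$, weights
$$W_{TT'}=\frac{2^d\,\mathbf 1[T\sim T']}{v-d-1}-\frac{\gamma}{n-1},\qquad\gamma=\frac{2^d(d+1)-(2d+1)}{1-2^{-d}}.$$
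Then $h_T(\xi)=2k_T-(2d+1)+o(1)$, so $\xi_Th_T(\xi)\ge1-o(1)$.

Each row of $W$ has Euclidean norm $O(v^{-1/2})$. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$, every $h_T(y)$ is within $v^{-1/4}$ of $(1-2q)h_T(\xi)$. Multiplying $W$ by $2/(1-2\alpha)$ gives zero defect at every level $q\le\alpha$. □

### 5.4. Energy Flow on Noisy Data

**Proof of Theorem 3.** Put $\beta=\frac12\ln\frac{1-p}p$. Given $\xi$, the bit $x_T$ is independent of $h_T(x)$. Averaging over it gives
$$EF(w)=2\sqrt{p(1-p)}\sum_T\mathbb E\cosh\big(h_T(x)-\beta\xi_T\big).$$
Since $x$ has full support, this function is strictly convex and coercive. Its unique minimizer is invariant under permutations of the vertices. Among invariant networks, it therefore minimizes the single term $R=\mathbb E\cosh(h_T(x)-\beta\xi_T)$.

Each $T'\ne T$ contains at most one face of $T$. Hence, for an invariant network, the mean of $h_T(x)$ given the faces of $T$ has the form $a+bk_T$. As $\cosh''\ge1$,
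$$R\ge R_0(a,b)+\tfrac12\mathbb E\big(h_T(x)-a-bk_T\big)^2, \tag{14}$$
where $R_0(a,b)=\mathbb E\cosh(a+bk_T-\beta\xi_T)$. The function $R_0$ does not depend on $v$. It is strictly convex and coercive; let $(a^*,b^*)$ be its minimizer.

By (13) and Hoeffding's inequality, a suitable threshold and a common weight of order $1/v$ on the pairs $T\sim T'$ give bounded fields converging in probability to $a^*+b^*k_T$. So $\min R\le R_0(a^*,b^*)+o(1)$. By (14), the MEF network satisfies
$$h_T(x)-a^*-b^*k_T\to0\quad\text{in mean square}.$$
It remains to show that $a^*+b^*(d+1)<0$.

Put $\varphi(k)=a^*+b^*k+\beta$ and $s=\varphi(d+1)$. Let $\pi_k=\binom{d+1}k2^{-d-1}$. The derivative of $R_0$ in the direction of the affine function $\varphi$ vanishes, so
$$\pi_{d+1}\,s\sinh(2\beta-s)=\sum_{k\le d}\pi_k\varphi(k)\sinh\varphi(k)\ge\mathbb E\varphi(k_T)^2-\pi_{d+1}s^2 .$$
Write $\varphi(k)=c_1+c_2(2k-d-1)$. Then $s=c_1+(d+1)c_2$, and Cauchy–Schwarz gives
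$$\mathbb E\varphi(k_T)^2=c_1^2+(d+1)c_2^2\ge s^2/(d+2).$$
If $s\ge\beta$, we conclude that
$$\sinh\beta\ge\sinh(2\beta-s)\ge\Big(\frac{2^{d+1}}{d+2}-1\Big)s\ge2.2\,\beta .$$
However, $\sinh\beta/\beta$ is increasing, and it is below $2.15$ at $\beta=\frac12\ln99$, which corresponds to $p=0.01$. Thus $s<\beta$, as required. □

### 5.5. Hardness Theorem

Noisy parity has been used before to show that pairwise models with hidden nodes are hard to learn [32]. Here all nodes are observed, but those that compute the parity are silent in every memory. The noise itself activates them.

**Proof of Theorem 4.** We use $\{0,1\}$ states. In update order, the nodes are a detector, a pool of $k$ nodes, $k$ blocks of $2k$ nodes each, gates $0,\dots,k$, and two outputs.

Fix a secret $S$. For $a\in\{0,1\}^k$, put $\sigma=\sum_{j\in S}a_j$. The memory $\xi(a)$ has block $j$ equal to $a_j$, both outputs equal to $\sigma\bmod2$, and all other nodes off. The source chooses $a$ uniformly.

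Let $\Gamma=40(k+1)^2+1$. The nonzero weights are listed in Table 2.

**Table 2.** Weights of the parity network.

| Pair of nodes | Weight |
|---|---|
| Detector and a pool node | $2\Gamma$ |
| Two nodes of one block | $2\Gamma$ |
| Detector and a gate | $40(k+1)$ |
| A gate and the first node of a block indexed by $S$ | $40$ |
| Gate $0$ and an output | $-4$ |
| Gate $j\ge1$ and an output | $8(-1)^{j+1}$ |
| The two outputs | $2$ |

The thresholds are $\Gamma$ for the detector, $3\Gamma$ in the pool, $(2k-1)\Gamma$ in the blocks, $40(k+1+j)-20$ for gate $j$, and $1$ for the outputs. Updates then act as follows.

- The detector turns on exactly when some pool node is on. Pool nodes always turn off.
- A block node takes the majority value of the rest of its block.
- The outputs contribute at most $16$ in absolute value to a gate. Thus gates turn off when the detector is off. If the detector is on and the blocks are correct, gate $j$ turns on exactly when $\sigma\ge j$.
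- With the gates so set, their total input to an output is $8(\sigma\bmod2)-4$, and the output takes the value $\sigma\bmod2$. With all gates off, each output copies the other.

Every $\xi(a)$ is therefore a fixed point. For fixed $0<q<1/2$, with probability $1-e^{-\Omega(k)}$, corruption turns on a pool node and flips fewer than $k$ nodes in each block. The first sweep then activates the detector, clears the pool, and repairs the blocks and outputs. The second clears the detector and gates. Since $n=\Theta(k^2)$, this proves (A).

For (B), take an LPN sample $(a,\ell)$ with noise rate $p^2/(p^2+(1-p)^2)$. Apart from its outputs, $\xi(a)$ does not depend on $S$, so those coordinates can be generated and corrupted directly. With probability $2p(1-p)$, set the outputs to $(0,1)$ or $(1,0)$ uniformly. Otherwise, set them to $(\ell,\ell)$. The result is exactly a $p$-corruption of $\xi(a)$.

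Suppose that a learner returns a decoder with error at most $q^2/10$. Whatever $a$ is, both outputs of a $q$-corruption read $0$ with probability at least $q^2$, independently of the other noise. Feeding the decoder cues with both outputs set to $0$ thus predicts the parity of a uniform $a$ with error at most $1/10$.

Comparing the predictions at $a$ and at $a$ with bit $j$ flipped decides whether $j\in S$ with probability at least $4/5$. Repetition recovers $S$, contradicting the LPN conjecture. □

## 6. Discussion

The obstruction in Theorem 4 is purely computational. There are only $2^{O(n^3)}$ recall maps, since each node computes one of $2^{O(n^2)}$ threshold functions. If any of them decodes recorrupted data with negligible error, then minimizing the score of Lemma 3 by exhaustive search finds an accurate one from polynomially many samples. A funnel makes an efficient search possible.

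We do not know whether the factor of two in (3) can be reduced. Theorem 4 does not settle this, because its memories tolerate random noise without attracting a Hamming ball of linear radius. The main remaining question is whether every source with basins of linear radius, in a network with polynomially bounded integer weights, can be learned blindly.

Our sample bounds are polynomial but not optimized. For linearly many random centers and fixed error $\epsilon$, inequality (4) gives $O(n^3/\epsilon^2)$ samples. At noise levels near $1/2$, our examples use a synchronous first pass. Theorem 3 concerns one-pass recall, and it leaves open whether MEF succeeds on sources with few centers, as the experiments in [5] suggest.

## 7. Conclusions

If a network of polynomial norm recalls a source in one pass or through energy funnels, then a network with the same noise tolerance can be learned in polynomial time from corrupted samples alone. This provides a general theory for the unsupervised recovery of memories observed in [5], and it extends that phenomenon to codes with exponentially many words.
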